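\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{mydef}{Definition}
\newtheorem{ex}{Example}
\newtheorem{asm}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sat}{sat}

\title{Quality or Seeding under Strong Network Effects:\\ An Entropy Threshold for Small Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two firms divide their budgets between product quality and seeding in a social network. Fazeli, Ajorlou and Jadbabaie solved this game for weak network effects, where the dynamics are linear. We treat strong network effects, where a small lead is multiplied by a gain $g>1$ in each period until consumption saturates. We assume that the market starts undecided with equal qualities, that seeds are indivisible, and that the discount factor exceeds $1/g$. Per capita budgets tend to zero after the population tends to infinity. For sparse, well-mixing networks, possibly weighted and directed, and for targeting of any fixed precision, the choice between the two instruments is governed by the entropy $H$ of the random walk on the network. If $g>e^H$, every equilibrium puts all but a vanishing part of each budget into quality, at any fixed price of seeds. If $g<e^H$, a threshold rule in a new nonlinear centrality is asymptotically dominant, and sufficiently cheap seeds are used in every equilibrium. On locally homogeneous expanders of bounded degree, such as random regular graphs, we remove the limit on targeting. There we also determine, up to constant factors, how many seeds permanently overturn a small quality gap. This number is proportional to the gap if $g<e^H$ and polynomially larger if $g>e^H$.
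\end{abstract}

\section{Introduction}

Markets for messaging services and social platforms often tip. Consumers want to use what their contacts use, so a small early lead can grow until one product serves almost everyone \cite{arthur}. A firm can try to obtain this lead by making a slightly better product, or by giving its product to a small number of consumers. The first gives everyone a weak push, and the second gives a few people a strong one.

Fazeli, Ajorlou and Jadbabaie \cite{faj} formulated this choice as a game between two firms whose customers follow myopic best responses. For marginal budgets, they showed that a firm should seed the agents whose Katz--Bonacich centrality exceeds a threshold and spend the rest on quality. They assume weak network effects. The gain $g$, the factor by which an agent responds to a tilt in the consumption of its neighbors, is at most $1/2$, so any initial lead dies out and the market cannot tip. Once $g$ times the discount factor exceeds one, the series defining the centrality diverges. The linear theory then assigns an infinite value to both instruments and cannot compare them.

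In this paper we solve the small-budget game in that regime, for a large, initially undecided market with indivisible seeds. The deciding quantity is the asymptotic entropy $H$ of the random walk on the network. The total influence of a seed would grow like $g^t$, but most of it falls on only about $e^{Ht}$ agents. If $g>e^H$, this influence piles up on consumers who already buy nothing else, and it is wasted. A quality advantage is spread over everyone and suffers no such loss.

We first consider sparse, well-mixing networks with $g\ne e^H$, and let firms target segments of any fixed relative size. Theorem~\ref{thm:eq} reduces the game to a comparison of two linear indices, built from a centrality that accounts for saturation. Theorem~\ref{thm:entropy} shows that the average of this centrality is positive if $g<e^H$ and vanishes if $g>e^H$. In the second case no fixed price makes seeding worthwhile. We then allow arbitrary seed sets on locally homogeneous expanders of bounded degree. Theorem~\ref{thm:target} shows that the value of the game is attained asymptotically without targeting. Theorem~\ref{thm:rate} finds, up to constants, the number of seeds needed to overturn a quality gap for all time. Finally, Proposition~\ref{prop:gw} shows that for $g>e^H$ even the best seed set is polynomially inefficient on bounded-degree expanders that look locally like Galton--Watson trees.

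Work on targeting with linear best responses, including the sequel \cite{siami} to \cite{faj}, imposes a spectral condition under which the Katz--Bonacich series converges \cite{ballester,galeotti}. Nonlinear contagion and seeding are studied in \cite{morris,kkt,gk}, with product quality held fixed. Antunovi\'c, Dekel, Mossel and Peres \cite{admp} compare spreading rates with seed numbers in competing first passage percolation. They ask whether strategic seeding on random regular graphs gives the same payoffs as random seeding. Theorem~\ref{thm:target} answers the analogous question for the present dynamics, though not for theirs.

The closest precedent for the threshold is due to Hoffman and Holzer \cite{hh}. For the Fisher--KPP equation on a regular tree, they use the linearized equation to locate the diffusion rate below which the total population stops growing at its linear rate. Their critical value is the continuous-time, regular-tree instance of $g=e^H$. Related contests between growth and entropy occur for polymers on trees \cite{ds} and for branching random walks on groups \cite{bkks}. KPP solutions have also been approximated through solutions with localized initial data \cite{zlatos}. The contribution here is the entropy criterion on general networks, together with the equilibrium between two competing firms that it governs.

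\section{The Saturated Spread Dynamics}\label{sec:dyn}

Let $V$ be a set of $n$ agents. Agent $x$ gives weight $p(x,y)$ to agent $y\neq x$. The matrix $P$ of these weights is row stochastic and has a stationary distribution $\pi$ with positive entries. We write $p_t(x,y)$ for the entries of $P^t$. For $w\in\mathbb{R}^V$, let
\[
\av{w}=\sum_x\pi_xw(x),\qquad \bar w=\frac1n\sum_xw(x).
\]
The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ are taken with respect to $\pi$.

Agent $x$ consumes $c_x\in[0,1]$ of product $a$ and $1-c_x$ of product $b$. With qualities $q_a,q_b$ and parameters $0<\beta\le\alpha$, its payoff in \cite{faj} is
\begin{align*}
&q_a(\alpha c_x-\beta c_x^2)+q_b\big(\alpha(1-c_x)-\beta(1-c_x)^2\big)\\
&\qquad+\sum_yp(x,y)\big(q_ac_xc_y+q_b(1-c_x)(1-c_y)\big).
\end{align*}
The standing assumption of \cite{faj} forces $\beta\ge1$. We take $\beta<1/2$. In the variables $z_x=2c_x-1$, simultaneous best response over $[0,1]$ is
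\begin{equation}\label{eq:dyn}
z(t+1)=F_\eta(z(t)),\qquad F_\eta(w)=f\big(gPw+(g-1)\eta\big).
\end{equation}
Here $f(r)=\sat(r)=\max\{-1,\min\{1,r\}\}$ acts on each coordinate, and
\[
g=\frac1{2\beta}>1,\qquad \eta=\chi\,\frac{q_a-q_b}{q_a+q_b},\qquad \chi=\frac{1+2(\alpha-\beta)}{1-2\beta}.
\]
We call $\eta$ the quality gap. Except in Section~\ref{sec:long}, we allow any response function of the following kind, for example the logit response $\tanh$.

\begin{asm}\label{asm:f}
The function $f$ is odd, nondecreasing, bounded by $1$ and concave on $[0,\infty)$. It is twice continuously differentiable near $0$, with $f'(0)=1$.
\end{asm}

Throughout, $C$ denotes a constant that depends only on the fixed parameters. The function $f$ is $1$-Lipschitz and subadditive on $[0,\infty)$, and it satisfies
\begin{equation}\label{eq:f}
|f(r)-r|\le Cr^2,\qquad \Big|f\Big(\sum_ir_i\Big)-\sum_if(r_i)\Big|\le C\sum_{i<j}|r_i||r_j|.
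\end{equation}
For two summands, the second bound follows from Taylor's theorem if both are near $0$, and from the bound $2\min\{|r_1|,|r_2|\}$ otherwise. Induction gives the general case. The map $F_\eta$ is monotone, and
\begin{equation}\label{eq:lip}
\begin{split}
\|(F_\eta(w)-F_\eta(w'))^+\|_1&\le g\|(w-w')^+\|_1,\\
\|F_\eta^t(w)-F_0^t(w)\|_\infty&\le(g^t-1)|\eta|.
\end{split}
\end{equation}

We study a sequence of networks with $n\to\infty$. Let $(X_t)_{t\in\mathbb Z}$ be the stationary Markov chain with transition matrix $P$, and put
\[
h_{s,t}=-\log p_{t-s}(X_s,X_t)\qquad(s<t).
\]

\begin{asm}\label{asm:net}
The networks satisfy the following conditions.

(a) Sparsity: $h_{0,1}$ is uniformly integrable as $n$ varies.

(b) Comparable weights: for sets $S_n$ of agents, $\pi(S_n)\to0$ if and only if $|S_n|/n\to0$.

(c) Mixing: $\lim_{t\to\infty}\limsup_n\sup_{|w|\le1}\|P^tw-\av w\|_1=0$.
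\end{asm}

For an undirected graph in which each agent weights its neighbors equally, (a) and (b) hold if some moment of the degrees of order greater than one is bounded. Power laws of infinite variance are therefore allowed. Condition (c) holds on undirected graphs whose absolute spectral gap is bounded away from zero.

We pass to a subsequence along which the array $(h_{s,t})$ converges in finite-dimensional distributions, and along which the numbers $\av{\kappa_t}$ of Definition~\ref{def:kappa} converge for each $t$. This is possible by tightness. It is unnecessary for undirected graphs that converge locally when rooted according to $\pi$.

\begin{mydef}
Let $H_t=\lim_n\E h_{0,t}$. The \emph{entropy} of the networks is $H=\lim_tH_t/t=\inf_tH_t/t$.
\end{mydef}

The limit exists because $h_{r,t}\le h_{r,s}+h_{s,t}$. The next lemma adapts the Shannon theorem for random walks \cite{kv,bc}.

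\begin{lem}\label{lem:smb}
In the limiting array, $h_{-t,0}/t\to H$ almost surely.
\end{lem}
\begin{IEEEproof}
The array is nonnegative, stationary and subadditive, with means $H_t$. For such an array, Kingman's theorem \cite{kingman} states that $h_{-t,0}/t$ converges almost surely to a limit with mean $H$. It suffices to show that this limit is at most $H_m/m$ for every $m$.

Put $Y_i=h_{-im,-(i-1)m}$. For finite $n$ and $i\ne j$, the Markov property bounds the absolute covariance of $\min\{Y_i,R\}$ and $\min\{Y_j,R\}$ by
\[
R^2\sup_{|w|\le1}\|P^{(|i-j|-1)m}w-\av w\|_1 .
\]
By (c), in the limiting array these covariances tend to zero as $|i-j|\to\infty$. The truncated variables thus obey the weak law of large numbers. Letting $R\to\infty$ gives $(Y_1+\dots+Y_k)/k\to H_m$ in probability. Since $h_{-km,0}\le Y_1+\dots+Y_k$, the claim follows.
\end{IEEEproof}

\section{Optimal Budget Allocation}\label{sec:game}

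As in the marginal improvement game of \cite{faj}, the products have a preset quality, here a common value $q$. Firm $i\in\{a,b\}$ has a per capita budget $\eps K_i>0$. A strategy consists of $\Delta_i\ge0$ and $s_i\in[0,M]^V$ with
\[
c_q\Delta_i+c_s\bar s_i\le K_i ,
\]
where $c_q,c_s>0$ are the prices of quality and of seeds. The quality becomes $q_i=q+\eps\Delta_i$, and agent $y$ receives a full seed with probability $\eps s_i(y)$, independently over agents and firms.

The cap $M>0$ is an arbitrary constant that measures the precision of targeting. A firm that knows $P$ can direct its whole budget at any segment containing a fraction $K_i/(c_sM)$ of the agents. If $A$ and $B$ are the sets seeded by firms $a$ and $b$, then
\[
z(0)=\xi:=\one_A-\one_B,\qquad \eta=\eps\mu(\Delta_a-\Delta_b)+O(\eps^2),\qquad\mu=\frac{\chi}{2q}.
\]

The utility $U_i$ is the expected total consumption of product $i$, discounted by a factor $\delta\in(1/g,1)$. The game has constant sum. Strategy sets are compact and utilities are continuous, so a mixed Nash equilibrium exists \cite{glicksberg}. By an \emph{equilibrium strategy} we mean a pure strategy in the support of such an equilibrium.

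A lead of order $\eps$ becomes of order one at time $T=\lfloor\log_g(1/\eps)\rfloor$. We put $\hat\eps=\eps g^T\in(1/g,1]$ and measure payoffs on the corresponding scale:
\[
\Pi=\frac{U_a-U_b}{n\delta^T}=\sum_{j\ge-T}\delta^j\,\E\,\bar z(T+j).
\]
Firm $a$ maximizes $\Pi$ and firm $b$ minimizes it. We write $o(1)$ for a quantity that tends to zero, uniformly over strategies, when first $n\to\infty$ and then $\eps\to0$. More precisely, its supremum in absolute value satisfies $\lim_{\eps\to0}\limsup_n=0$.

\begin{mydef}\label{def:kappa}
Let $u_t^y=F_0^t(\one_y)$ be the trajectory of a single seed at $y$ under equal qualities, and let
\[
\kappa_t(y)=\frac{\av{u_t^y}}{\pi_yg^t}.
\]
The \emph{saturated centrality} of $y$ is $v_y=n\pi_y\kappa_T(y)$. The \emph{index} of a strategy is
\[
I_i=\mu\Delta_i+\frac1n\sum_yv_ys_i(y)=\mu\Delta_i+\av{s_i\kappa_T}.
\]
\end{mydef}

Thus $\kappa_t(y)$ is the fraction of the linear influence of a seed that has survived saturation. Since $u_{t+1}^y\le gPu_t^y$, it is nonincreasing in $t$, starting from $\kappa_0=1$. Moreover
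\begin{equation}\label{eq:u}
0\le u_t^y(x)\le\min\{1,g^tp_t(x,y)\}.
\end{equation}
We write $\kappa_\infty=\lim_t\lim_n\av{\kappa_t}$, so that $\bar v=\kappa_\infty+o(1)$.

Each seed may behave nonlinearly, but different seeds hardly interact before the market tips. For later use, we prove this with an additional deterministic seed set. Let $\zeta_t=F_\eta^t(0)$ be the trajectory without seeds, which is constant over agents.

\begin{lem}\label{lem:sup}
Let $\pi(B_0)=O(\eps)$, $W_t=F_0^t(\one_{B_0})$ and $z(0)=\xi-\one_{B_0}$. Then for all $t$,
\[
\E\Big\|z(t)-\Big(\zeta_t+\sum_y\xi_yu_t^y-W_t\Big)\Big\|_1\le C(\eps g^t)^2 .
\]
\end{lem}
\begin{IEEEproof}
Call the expression in parentheses $\tilde z(t)$. At an agent $x$, consider the independent numbers
\[
r_*=g\zeta_t+(g-1)\eta,\qquad r_y=\xi_y\,gPu_t^y(x)\quad(y\in V),\qquad r_0=-gPW_t(x).
\]
Applying $f$ to their sum gives $F_\eta(\tilde z(t))(x)$. Summing their images under $f$ gives $\tilde z_x(t+1)$. By \eqref{eq:lip} and \eqref{eq:u}, we have $|r_*|+\sum_y\E|r_y|\le C\eps g^{t+1}$ at every $x$. The $\pi$-mean of $|r_0|$ is at most $g^{t+1}\pi(B_0)$. Hence \eqref{eq:f} gives
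\[
\E\|F_\eta(\tilde z(t))-\tilde z(t+1)\|_1\le C(\eps g^{t+1})^2 .
\]
Since $\tilde z(0)=z(0)$, \eqref{eq:lip} bounds the error at time $t$ by $C\sum_{s\le t}g^{t-s}(\eps g^s)^2\le C'(\eps g^t)^2$.
\end{IEEEproof}

\begin{lem}\label{lem:lln}
Let $g\ne e^H$. For each fixed $k\ge0$ and $t=T-k$,
\[
\E\Big\|\zeta_t+\sum_y\xi_yu_t^y-\eps g^t(I_a-I_b)\Big\|_1\le Cg^{-2k}+o(1),
\]
where $C$ does not depend on $k$.
\end{lem}
\begin{IEEEproof}
The first bound in \eqref{eq:f}, summed as in the last proof, gives $\zeta_t=(g^t-1)\eta+O(g^{-2k})$. This accounts for the quality terms of the indices.

Next we bound the fluctuations of the sum. By independence and \eqref{eq:u},
\[
\E\Big\|\sum_y(\xi_y-\E\xi_y)u_t^y\Big\|_2^2\le2M\eps\sum_{x,y}\pi_x\min\{1,g^tp_t(x,y)\}^2
=2M\eps g^t\,\E e^{-|h_{0,t}-t\log g|}.
\]
This is $o(1)$ by Lemma~\ref{lem:smb}, because $\eps g^t\le1$ and $\log g\ne H$.

The mean of the sum is $\eps\sum_ys(y)u_t^y$, where $s=s_a-s_b$. Put $m=\lfloor T/2\rfloor$ and $w=g^{-m}\sum_ys(y)u_m^y$. Then $|w|\le M$ by \eqref{eq:u}, and $\av w=\av{s\kappa_m}$. The function $(gP)^{t-m}u_m^y-u_t^y$ is nonnegative and has mean $\pi_yg^t(\kappa_m(y)-\kappa_t(y))$. Therefore
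\[
\Big\|\eps\sum_ys(y)u_t^y-\eps g^tP^{t-m}w\Big\|_1\le M\av{\kappa_m-\kappa_T}=o(1).
\]
Finally, $\|P^{t-m}w-\av w\|_1=o(1)$ by mixing, and $\av w=\av{s\kappa_T}+o(1)$.
\end{IEEEproof}

It remains to follow a uniform lead through the nonlinear phase. Let $f_g(r)=f(gr)$, and write $f_g^k$ for its $k$th iterate. By \eqref{eq:f}, consecutive terms of the sequence $f_g^k(g^{-k}r)$ differ by at most $Cr^2g^{-k}$. The sequence therefore has a limit $\varphi(r)$, and
\begin{equation}\label{eq:phi}
|f_g^k(g^{-k}r)-\varphi(r)|\le Cr^2g^{-k}\qquad(k\ge0).
\end{equation}
The function $\varphi$ is odd, nondecreasing, $1$-Lipschitz and bounded by $1$. For $f=\sat$ it equals $\sat$. Define
\[
\Phi(r)=\sum_{j\in\mathbb Z}\delta^j\varphi(g^jr).
\]
The series converges locally uniformly because $\delta<1<\delta g$. Since $\varphi(r)=r+O(r^2)$, any two arguments are separated by a term with $j$ sufficiently negative. Hence $\Phi$ is continuous and strictly increasing.

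\begin{thm}\label{thm:eq}
Let Assumptions~\ref{asm:f} and~\ref{asm:net} hold, with $g\ne e^H$, $\delta\in(1/g,1)$ and a fixed cap $M$. Then
\begin{equation}\label{eq:pay}
\Pi=\Phi\big(\hat\eps(I_a-I_b)\big)+o(1).
\end{equation}
The index of a firm is maximized by the following rule. Seed agents at intensity $M$ in decreasing order of saturated centrality, as long as the budget lasts and
\[
v_y>v_c:=\frac{\chi}{2q}\,\frac{c_s}{c_q},
\]
and spend the remainder on quality. This rule is within $o(1)$ of a best response to every strategy of the rival. Every equilibrium strategy has an index within $o(1)$ of the maximum.
\end{thm}
\begin{IEEEproof}
Put $D=I_a-I_b$, which is bounded. Fix $j\in\mathbb Z$ and $k\ge|j|$. Lemmas~\ref{lem:sup} and~\ref{lem:lln}, with $B_0$ empty, give
\[
\E\|z(T-k)-\hat\eps g^{-k}D\|_1\le Cg^{-2k}+o(1).
\]
Run the dynamics for $k+j$ more periods. By \eqref{eq:lip} and \eqref{eq:phi},
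\[
\E\|z(T+j)-\varphi(\hat\eps g^jD)\|_1\le Cg^{j-k}+o(1).
\]
As $k$ is arbitrary, the left side is $o(1)$. Since $z$ is bounded, Assumption~\ref{asm:net}(b) yields $\E\bar z(T+j)=\varphi(\hat\eps g^jD)+o(1)$.

The pointwise bound $|z(t)|\le g^t(P^t|\xi|+|\eta|)$ gives $\E|\bar z(T+j)|\le\min\{1,Cg^j\}$. This is summable against $\delta^j$, which proves \eqref{eq:pay}.

A unit of budget raises the index by $v_y/c_s$ if it is spent on agent $y$, and by $\mu/c_q$ if it is spent on quality. The stated rule therefore maximizes the index. By \eqref{eq:pay} it loses only $o(1)$ against any pure or mixed strategy.

Conversely, indices are bounded and $\Phi$ is continuous and strictly increasing. Falling short of the maximal index by a fixed amount thus costs a fixed amount of payoff, up to $o(1)$, whatever the rival does. Every equilibrium strategy is a best response, so its shortfall is $o(1)$.
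\end{IEEEproof}

\subsection{Effect of Network Entropy on Firms' Decisions}

The rule in Theorem~\ref{thm:eq} has the same form as the one in \cite{faj}. However, Katz--Bonacich centrality is always at least one, whereas saturated centrality can vanish throughout the network.

\begin{thm}\label{thm:entropy}
Under the assumptions of Theorem~\ref{thm:eq}, the following hold.

(i) If $g>e^H$, then $\kappa_\infty=0$. For all fixed $c_s$, $c_q$ and $M$, every equilibrium strategy has $c_q\Delta_i=K_i-o(1)$.

(ii) If $g<e^H$, then $\kappa_\infty>0$. If seeds are cheap enough that $v_c<\kappa_\infty$, there is $c>0$ such that every equilibrium strategy has $c_s\bar s_i\ge c-o(1)$.
\end{thm}
\begin{IEEEproof}
(i) By \eqref{eq:u},
\begin{equation}\label{eq:kap}
\av{\kappa_t}=g^{-t}\sum_{x,y}\pi_xu_t^y(x)\le\E\min\{1,g^{-t}e^{h_{0,t}}\}.
\end{equation}
Lemma~\ref{lem:smb} gives $\kappa_\infty=0$. Every index is then $\mu\Delta_i+o(1)$, and Theorem~\ref{thm:eq} applies.

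(ii) We keep only the influence that travels along paths on which it stays far from saturation. Choose $g_1\in(g,e^H)$ and let
\[
\mathcal E_t=\{g_1^sp_s(X_{-s},X_0)<R\ \text{ for }1\le s\le t\}.
\]
By Lemma~\ref{lem:smb}, we can fix $R\ge1$ so that, in the limiting array, these inequalities hold for all $s$ with probability at least $1/2$. They define open sets, so $\liminf_n\Prob(\mathcal E_t)\ge1/2$ for every $t$.

Put $w_t^y(x)=g^t\,\Prob(\mathcal E_t,\ X_0=y\mid X_{-t}=x)$. The Markov property and the definition of $\mathcal E_t$ give
\[
w_0^y=\one_y,\qquad w_{t+1}^y\le gPw_t^y,\qquad w_t^y\le R(g/g_1)^t .
\]
With $C$ from \eqref{eq:f}, define $\rho_{t+1}=\rho_t\big(1-C\rho_0R(g/g_1)^{t+1}\big)$. Take $\rho_0\in(0,1]$ so small that $\rho_t\ge\rho_0/2$ for all $t$. If $u_t^y\ge\rho_tw_t^y$, then
\[
u_{t+1}^y\ge f(\rho_tw_{t+1}^y)\ge\rho_tw_{t+1}^y(1-C\rho_0w_{t+1}^y)\ge\rho_{t+1}w_{t+1}^y .
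\]
By induction the inequality holds at all times. Summing it gives $\av{\kappa_t}\ge\rho_t\Prob(\mathcal E_t)$, so $\kappa_\infty\ge\rho_0/4$.

Now let $v_c<\kappa_\infty$. Seeding uniformly at intensity $s_0=\min\{M,K_i/c_s\}$, with the rest spent on quality, gives the index $\mu K_i/c_q+s_0(\kappa_\infty-v_c)+o(1)$. Any strategy has index at most $\mu K_i/c_q+\av{s_i}$. Every equilibrium strategy therefore has $\av{s_i}\ge s_0(\kappa_\infty-v_c)-o(1)$. As $s_i\le M$, Assumption~\ref{asm:net}(b) bounds $\bar s_i$ away from zero as well.
\end{IEEEproof}

\begin{rem}
If $H=0$, mixing is not needed. The limit in Lemma~\ref{lem:smb} is nonnegative with mean zero, so \eqref{eq:kap} gives $\kappa_\infty=0$. In Lemma~\ref{lem:lln} we then have $\|w\|_1\le M\av{\kappa_m}=o(1)$. Thus (i) holds for every $g>1$ on tori of any fixed dimension.
\end{rem}

\begin{rem}
The indivisibility of seeds is essential. If a dose of size $\eps$ could be given to everyone at proportional cost, as the action space of \cite{faj} permits, it would act like a quality gap of size $\eps$. We charge for each consumer reached, as in \cite{kkt,gk}. In the equilibria of \cite{faj}, each firm also gives a full seed to all but at most one of the agents it seeds.
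\end{rem}

\begin{ex}\label{ex:reg}
Random $d$-regular graphs with $d\ge3$ converge locally to the $d$-regular tree, and with high probability their absolute spectral gap is bounded away from zero \cite{friedman}. On the tree, the walk has speed $1-2/d$ and is uniform on spheres. Hence
\[
e^H=(d-1)^{1-2/d}.
\]
For $d=3,4,5$ this is approximately $1.26$, $1.73$ and $2.30$. Take $\beta=1/4$, so that $g=2$. With three or four contacts per agent, firms asymptotically buy only quality, at any fixed prices. With five contacts, they buy seeds if seeds are cheap enough. All these graphs are balanced, so the centrality of \cite{faj} does not distinguish them at any attenuation for which it is defined.
\end{ex}

\section{Targeted Seeding Versus Quality}

We now let firms choose individual agents. This section uses the following assumption, which implies Assumption~\ref{asm:net}.

\begin{asm}\label{asm:exp}
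The networks are undirected graphs with degrees at most $d$, and agents weight their neighbors equally. Apart from a simple eigenvalue $1$, the spectrum of $P$ lies in $[-\lambda,\lambda]$ for a fixed $\lambda<1$.
\end{asm}

\begin{mydef}
The networks are \emph{locally homogeneous} if there is a vertex-transitive graph such that, for every radius, the balls around all but $o(n)$ agents are isomorphic to its ball of that radius.
\end{mydef}

Random regular graphs are an example, but the limit need not be a tree. In a locally homogeneous sequence, $\kappa_t(y)$ takes a single value $\kappa_t$ for all but $o(n)$ agents, and $\kappa_t\downarrow\kappa_\infty$. For any seed set $B$, let $W_t=F_0^t(\one_B)$. Subadditivity of $f$ gives $W_t\le\sum_{y\in B}u_t^y$, so
\begin{equation}\label{eq:W}
\av{W_t}\le g^t\kappa_t\,|B|/n+o_n(1).
\end{equation}
Here $o_n(1)\to0$ as $n\to\infty$ for fixed $t$, uniformly in $B$.

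\subsection{Effect of Targeting on Firms' Decisions}

The \emph{uncapped game} allows $s_i\in[0,1/\eps]^V$, so it includes every affordable deterministic seed set. Bound \eqref{eq:W} limits the total influence of such a set. The next lemma shows that this influence cannot be arranged to exceed its mean on a substantial part of the market.

\begin{lem}\label{lem:flat}
Let $w\ge0$, $s\ge2$ and $\hat w=\min\{1,P^sw\}$. Then $\|(\hat w-\av w)^+\|_1^2\le C\av w/\sqrt s$.
\end{lem}
\begin{IEEEproof}
Since $p_2(x,x)\ge1/d$, we can write $P^2=\frac1dI+(1-\frac1d)Q$, where $Q$ is stochastic and preserves $\pi$. Thus $P^{2i}$ is a binomial mixture of powers of $Q$. The binomial laws with $i$ and $i+1$ trials are at total variation distance $O(i^{-1/2})$. Hence
\[
\|P^{s+2}w-P^sw\|_1\le C\av w/\sqrt s .
\]
By concavity, $P^2\hat w\le\hat w+|P^{s+2}w-P^sw|$. As $P^2\hat w$ and $\hat w$ have the same mean, $\|P^2\hat w-\hat w\|_1\le2C\av w/\sqrt s$. The spectral gap now gives
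\[
(1-\lambda^2)\|\hat w-\av{\hat w}\|_2^2\le\av{\hat w\,(\hat w-P^2\hat w)}\le2C\av w/\sqrt s .
\]
The lemma follows because $\av{\hat w}\le\av w$.
\end{IEEEproof}

\begin{thm}\label{thm:target}
Let Assumptions~\ref{asm:f} and~\ref{asm:exp} hold on locally homogeneous networks, with $g\ne e^H$ and $\delta\in(1/g,1)$. In the uncapped game, let each firm spend its whole budget on quality if $\kappa_\infty\le v_c$, and on uniformly random seeding if $\kappa_\infty>v_c$. No deviation from this profile gains more than $o(1)$, and every equilibrium has the same payoff $\Pi$ as this profile up to $o(1)$. If $g>e^H$, every equilibrium strategy has $c_q\Delta_i=K_i-o(1)$.
\end{thm}
\begin{IEEEproof}
Put $J_i=\mu\Delta_i+\kappa_\infty\bar s_i$. We claim that if $s_a$ is constant over agents, then against every strategy of firm $b$,
\begin{equation}\label{eq:oneside}
\Pi\ge\Phi\big(\hat\eps(J_a-J_b)\big)-o(1).
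\end{equation}
For fixed $\eps$, we have $|B|/n-\eps\bar s_b\to0$ in probability, uniformly over strategies. We may therefore condition on a set $B$ with $|B|/n=\eps\bar s_b+o_n(1)$.

Fix $k$, and let $t=T-k$, $m=\lfloor T/2\rfloor$ and $w=g^{t-m}W_m$. Then $W_t\le\min\{1,P^{t-m}w\}$, and \eqref{eq:W} gives $\av w\le\eps g^t\kappa_\infty\bar s_b+o(1)$. By Lemma~\ref{lem:flat},
\[
\|(W_t-\eps g^t\kappa_\infty\bar s_b)^+\|_1=o(1).
\]
Apply Lemmas~\ref{lem:sup} and~\ref{lem:lln} with $\xi=\one_A$, $B_0=B$ and $M=K_a/c_s$. Together with the last display, they give
\[
\E\big\|\big(\eps g^t(J_a-J_b)-z(t)\big)^+\big\|_1\le Cg^{-2k}+o(1).
\]
Since \eqref{eq:lip} controls positive parts, the argument for Theorem~\ref{thm:eq} yields $\E\bar z(T+j)\ge\varphi(\hat\eps g^j(J_a-J_b))-o(1)$ for each $j$. Also $\E|\bar z(T+j)|\le d\,\E\|z(T+j)\|_1\le C\min\{1,g^j\}$. Summing over $j$ proves \eqref{eq:oneside}.

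The stated strategies have constant $s_i$ and attain the maxima $J_i^*$ of $J_i$. By \eqref{eq:oneside} and its counterpart for firm $b$, each firm secures the payoff $\Phi(\hat\eps(J_a^*-J_b^*))$ up to $o(1)$. This proves the first two assertions.

If $g>e^H$, then $J_i=\mu\Delta_i$. A firm's own seeds never hurt it, by monotonicity, so \eqref{eq:oneside} extends from $s_a=0$ to every $s_a$. The same holds for firm $b$. Hence $\Pi=\Phi(\hat\eps\mu(\Delta_a-\Delta_b))+o(1)$ for all strategies, and every best response has $c_q\Delta_i=K_i-o(1)$.
\end{IEEEproof}

\subsection{Effect of a Quality Gap on Long-Run Market Shares}\label{sec:long}

Let $f=\sat$ from now on. Suppose that firm $a$ has a small quality advantage $\eta>0$ and no seeds. We ask how many seeds firm $b$ needs in order to take the market and keep it. The \emph{share} of firm $b$ is $(1-\bar z(t))/2$.

We first show that a market that has tipped stays tipped. The proof uses the Lyapunov function for parallel updates from \cite{mw}.

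\begin{lem}\label{lem:lock}
Let $|\eta|\le(1-\lambda)/2$ and $L=8g/((g-1)(1-\lambda))$. If the $\pi$-mean consumption of either product is $m\le L^{-2}$ at some time, it is at most $Lm$ at all later times.
\end{lem}
\begin{IEEEproof}
Call that time $0$. Let $w_t\in[0,1]^V$ be the consumption of the product, and let $m_t=\av{w_t}$. By \eqref{eq:dyn}, $w_{t+1}$ is the projection of $gPw_t-c$ onto $[0,1]^V$, where $c=(g-1)(1\pm\eta)/2$. So $w_{t+1}$ minimizes $\mathcal L(w_t,\cdot)$, where
\[
\mathcal L(w,w')=\av{w^2/2+cw}+\av{w'^2/2+cw'}-g\av{w\,Pw'} .
\]
As $\mathcal L$ is symmetric, $\mathcal L(w_t,w_{t+1})$ is nonincreasing in $t$. It is therefore at most $\mathcal L(w_0,0)\le gm$.

The spectral bound gives $\av{w\,Pw'}\le\av w\av{w'}+\frac\lambda2\av{w^2+w'^2}$. Both $c$ and $c+(1-g\lambda)/2$ are at least $(g-1)(1-\lambda)/4=2g/L$. Hence
\[
gm\ge\mathcal L(w_t,w_{t+1})\ge\frac{2g}L(m_t+m_{t+1})-gm_tm_{t+1}.
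\]
If $m_t\le1/L$, this gives $m_{t+1}\le Lm\le1/L$. Induction completes the proof.
\end{IEEEproof}

The next lemma makes the decay in \eqref{eq:kap} exponential. Its proof is the perturbation argument behind Chernoff bounds on expanders \cite{gillman}.

\begin{lem}\label{lem:renyi}
For every $H'>H$ there are $\theta\in(0,1)$ and $C$ such that, for all $t$,
\[
\limsup_n\sum_{x,y}\pi_xp_t(x,y)^{\theta}\le Ce^{(1-\theta)H't}.
\]
\end{lem}
\begin{IEEEproof}
Fix $m$ with $H_m<mH'$. Let $\vartheta=1-\theta$, and let $K$ have entries $p_m(x,y)^\theta$. Nonzero entries of $P^m$ are at least $d^{-m}$. So $K=P^m+R$, where $0\le R\le C\vartheta P^m$ entrywise and $\av{R\one}=\vartheta\,\E h_{0,m}+O(\vartheta^2)$.

Split $L^2(\pi)$ into the constants and their orthogonal complement. The diagonal blocks of $K$ have norms at most $1+\av{R\one}$ and $\lambda+O(\vartheta)$. The off-diagonal blocks have norm $O(\vartheta)$. For small fixed $\vartheta$ and large $n$, it follows that
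\[
\|K\|_{2\to2}\le1+\vartheta\,\E h_{0,m}+O(\vartheta^2)\le e^{\vartheta mH'}.
\]
Subadditivity of $r\mapsto r^\theta$ gives $p_{km}^\theta\le K^k$ entrywise. This proves the bound when $m$ divides $t$. Each remaining step multiplies the sum by at most $d$.
\end{IEEEproof}

Without seeds the trajectory is $\zeta_t=\sat((g^t-1)\eta)$. It reaches $1$ at time $T_\eta=\lceil\log_g(1+1/\eta)\rceil$, and $1\le\eta g^{T_\eta}\le2g$ for $\eta\le1$.

\begin{thm}\label{thm:rate}
Let $f=\sat$ and $g>1$, and let Assumption~\ref{asm:exp} hold on locally homogeneous networks. Put $\sigma(\eta)=\eta/\kappa_{T_\eta}$. For every $\tau\in(0,1)$ there are $c_1,C_1>0$ such that the following hold for all sufficiently small $\eta>0$.

(i) For large $n$, every seed set with at most $c_1\sigma(\eta)n$ agents leaves firm $b$ a share of at most $\tau$ at all times $t\ge T_\eta$.

(ii) If firm $b$ seeds each agent independently with probability $C_1\sigma(\eta)$, then with probability tending to one as $n\to\infty$, its share is at least $1-\tau$ at all times $t\ge T_\eta$.

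Moreover, $\sigma(\eta)=\Theta(\eta)$ if $g<e^H$. If $g>e^H$, there is $c>0$ with $\sigma(\eta)\ge\eta^{1-c}$ for small $\eta$.
\end{thm}
\begin{IEEEproof}
(i) The difference $D_t=\zeta_t-z(t)$ satisfies $D_0=\one_B$ and $0\le D_{t+1}\le\min\{2,gPD_t\}$. By induction $D_t\le2W_t$, so
\begin{equation}\label{eq:lose}
(1-z(T_\eta))/2\le W_{T_\eta}.
\end{equation}
By \eqref{eq:W}, the right side has mean at most $2gc_1+o_n(1)$. A share is at most $d$ times the corresponding $\pi$-mean. Lemma~\ref{lem:lock} therefore proves (i) for small $c_1$.

(ii) Let $N_t=g^t\kappa_t$. For all but $o(n)$ agents $y$ we have $\sum_xu_t^y(x)=N_t$. The sum $\sum_yu_t^y(x)$ also takes a single value for all but $o(n)$ agents $x$. Both sums are bounded for fixed $t$, so double counting shows that this value is $N_t$.

\emph{Growth of one seed.} For $0\le w\le1$ we have $Pw\le F_0(w)\le gPw$. Hence $N_t\le N_{t+1}\le gN_t$. Using $\min\{1,r\}\ge r-r^2$ and the spectral bound, we also get
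\[
\av{u_{t+i+1}^y}\ge\av{\min\{1,gP^{i+1}u_t^y\}}\ge\big(g-g^2\lambda^{2i}-g^2\av{u_t^y}\big)\av{u_t^y}.
\]
Letting $n\to\infty$ gives $N_{t+i+1}\ge(g-g^2\lambda^{2i})N_t$. The factor exceeds one for a large fixed $i$. Thus $N_t\to\infty$ and $\sum_{s\le t}N_s\le CN_t$.

Let $\sigma=C_1\sigma(\eta)$ with $C_1\ge1$, so that $C_1\le\sigma N_{T_\eta}\le2gC_1$. In particular, $\sigma\to0$ as $\eta\to0$. Let $t_0$ be the last time with $\sigma\sum_{s\le t_0}N_s\le1/2$. The growth bounds imply
\begin{equation}\label{eq:t0}
\sigma N_{t_0}\ge4c_0,\qquad g^{T_\eta-t_0}\ge2C_1,
\end{equation}
where $c_0>0$ does not depend on $\eta$ or $C_1$.

\emph{Overlap between seeds.} Write $u_{t+1}^y=\rho_{t+1}^y\,gPu_t^y$ with deterministic functions $\rho_{t+1}^y$ taking values in $(0,1]$. For $y\in B$, let $R_t^y=\sum_{y'\in B\setminus\{y\}}u_t^{y'}$, and define
\[
\tilde u_0^y=\one_y,\qquad \tilde u_{t+1}^y=\frac{\rho_{t+1}^y\,gP\tilde u_t^y}{1+R_{t+1}^y},\qquad S_t=\sum_{y\in B}\tilde u_t^y .
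\]
By induction $\tilde u_{t+1}^y\le u_{t+1}^y/(1+R_{t+1}^y)$, and this denominator is at least $\sum_{y'\in B}u_{t+1}^{y'}$. Hence $S_{t+1}\le\min\{1,gPS_t\}$, which gives $S_t\le W_t$.

Expand $u_{t_0}^y$ and $\tilde u_{t_0}^y$ as sums over paths $y=x_0,\dots,x_{t_0}$. The weight of a path in the second sum is its weight in the first, multiplied by
\[
\prod_{s=1}^{t_0}\big(1+R_s^y(x_s)\big)^{-1}\ge1-\sum_{s=1}^{t_0}R_s^y(x_s).
\]
For all but $o(n)$ agents $y$, the expectation of this factor given $y\in B$ is at least $1-\sigma\sum_{s\le t_0}N_s\ge1/2$. So $\E\av{W_{t_0}}\ge2c_0-o_n(1)$. Each value $W_{t_0}(x)$ depends only on the seeds within distance $t_0$ of $x$. For fixed $\eta$, the variance of $\av{W_{t_0}}$ is therefore $O(1/n)$. Thus $\av{W_{t_0}}\ge c_0$ with probability tending to one.

\emph{Taking the market.} On this event, $W_{t_0+i}\ge P^iW_{t_0}$ gives $\|(c_0-W_{t_0+i})^+\|_1\le\lambda^i$. Fix $j$ with $g^jc_0\ge1$ and put $t_1=t_0+i+j$. By \eqref{eq:lip} and \eqref{eq:t0},
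\[
\|1+z(t_1)\|_1\le\|1-W_{t_1}\|_1+g^{t_1}\eta\le g^j\lambda^i+g^{i+j+1}/C_1 .
\]
Choose $i$ large and then $C_1$ large. This makes the right side as small as needed and ensures $t_1\le T_\eta$. Lemma~\ref{lem:lock}, applied to product $a$, proves (ii).

Finally, if $g<e^H$, then $0<\kappa_\infty\le\kappa_t\le1$ by Theorem~\ref{thm:entropy}. If $g>e^H$, take $H'\in(H,\log g)$. Then \eqref{eq:kap}, the inequality $\min\{1,r\}\le r^{1-\theta}$ and Lemma~\ref{lem:renyi} give $\kappa_t\le Ce^{-(1-\theta)(\log g-H')t}$. This yields the last assertion.
\end{IEEEproof}

\begin{ex}
Consider random $3$-regular graphs with $\beta=1/8$, so that $g=4$. On the tree, $u_t^y$ is the indicator of the vertices that can be reached from $y$ in exactly $t$ steps. Hence $N_t=\Theta(2^t)$ and $\sigma(\eta)=\Theta(\sqrt\eta)$. Overturning a gap $\eta$ takes on the order of $\sqrt\eta\,n$ seeds, even if they are placed optimally. On the same graphs with $1<g<2^{1/3}$, on the order of $\eta n$ random seeds suffice.
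\end{ex}

In a heterogeneous network, a firm might search for rare agents with unusually favorable surroundings. Our last result shows that this does not rescue seeding on expanders with the local structure of a bounded-degree configuration model.

\begin{prop}\label{prop:gw}
Let $f=\sat$ and let Assumption~\ref{asm:exp} hold. Suppose that the networks, rooted according to $\pi$, converge locally to a tree with root $o$. Suppose that, given the degree of $o$, the subtrees at its children are independent Galton--Watson trees with one fixed offspring law. If $g>e^H$, there is $c>0$ with the following property. For every $\tau>0$, all sufficiently small $\eta>0$ and all large $n$, every seed set with at most $\eta^{1-c}n$ agents leaves firm $b$ a share of at most $\tau$ at all times $t\ge T_\eta$.
\end{prop}
\begin{IEEEproof}
Choose $H<H'<H''<\log g$, take $\theta$ from Lemma~\ref{lem:renyi}, and define $r\in(0,1)$ by $r^{-\theta}=e^{(1-\theta)H''}$. On the limiting tree, put
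\[
G(x,y)=\sum_tr^tp_t(x,y),\qquad Z=\sum_yG(o,y)^\theta .
\]
Lemma~\ref{lem:renyi} gives $\E Z\le C\sum_tr^{\theta t}e^{(1-\theta)H't}<\infty$. We show that all moments of $Z$ are finite.

Let $\Gamma(x,y)$ be the expectation of $r$ raised to the hitting time of $y$, for the walk from $x$. It is multiplicative along paths of the tree, and $\Gamma\le G\le\Gamma/(1-r)$. Let $x\ne o$, and let $y$ lie $\ell$ generations below $x$. Define $Q(x,y)$ like $\Gamma(x,y)$, but count only walks that, before hitting $y$, visit neither the parent of $x$ nor the $\ell$th generation below $x$. Then $Q(x,\cdot)$ is determined by the first $\ell$ generations below $x$, and $Q(x,y)\le r^\ell$.

Both $\Gamma(x,y)$ and $Q(x,y)$ factor into passages across the $\ell$ edges from $x$ to $y$, indexed by $i=0,\dots,\ell-1$. The $i$th factor of $Q$ is at least $r/d$. The walks it omits take more than $\min\{i+1,\ell-i\}$ steps. The ratio of the two $i$th factors is therefore at most $1+dr^{\min\{i+1,\ell-i\}}$. Hence
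\[
Q\le\Gamma\le C_0Q,\qquad C_0=e^{2d/(1-r)}.
\]

Fix a child $x$ of $o$, and put $A_y=(C_0Q(x,y))^\theta$ for $y$ in the $\ell$th generation below $x$. Since $G(o,y)\ge(r/d)Q(x,y)$ and $\E Z<\infty$, we can choose $\ell$ so that $A_y\le1$ and $\E\sum_yA_y<1$. Let $Y_x$ be the increasing limit obtained by iterating
\[
Y_x=1+\sum_yA_yY_y
\]
down the tree from zero. At each stage, the $Y_y$ are independent, identically distributed and independent of the weights. Cutting paths into blocks of length $\ell$ shows that $Z\le C(1+\sum_xY_x)$, where the sum is over the children of $o$.

Now expand the $k$th power of the recursion. The $k$th moment of the previous iterate has coefficient $\E\sum_yA_y^k<1$. All other terms are bounded in terms of lower moments, because the number of summands is bounded. Induction on $k$ shows that all moments of $Y_x$, and hence of $Z$, are finite.

Return to the finite networks and put $t=T_\eta$. By \eqref{eq:u}, reversibility, H\"older's inequality and local convergence, for large $n$,
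\[
\av{W_t}\le Cg^{\theta t}\sum_{y\in B}\pi_y\sum_xp_t(y,x)^\theta\le C_k\,(g/r)^{\theta t}\,\pi(B)^{1-1/k}.
\]
Here $(g/r)^\theta=g^{1-2c}$, where $2c=(1-\theta)(1-H''/\log g)>0$. If $|B|\le\eta^{1-c}n$, the right side is $O(\eta^{(1-c)(1-1/k)-(1-2c)})$. For a large fixed $k$ this tends to zero with $\eta$. Inequality \eqref{eq:lose} did not use homogeneity, so it and Lemma~\ref{lem:lock} complete the proof.
\end{IEEEproof}

\section{Conclusion}

We studied the choice between quality and indivisible seeds in an undecided market whose network effects are strong enough to make it tip. For small budgets, sufficiently patient firms and targeting of fixed precision on sparse, well-mixing networks, the answer depends on how the gain $g$ compares with $e^H$. Below this value, firms follow a threshold rule in saturated centrality. Above it, they asymptotically buy only quality at any fixed prices. On locally homogeneous expanders of bounded degree, the same threshold governs unrestricted targeting. It also separates a linear from a polynomially larger cost of overturning a quality gap.

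Three cases remain open: the equilibrium at $g=e^H$, budgets that are not small, and unrestricted targeting on general heterogeneous networks, where rare hubs may matter.

\end{document}
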